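\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Be}{\operatorname{Be}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\GHe}{\operatorname{GHe}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\AMin}{\operatorname{AMin}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ccone}{\overline{\operatorname{cone}}}
\newcommand{\inte}{\operatorname{int}}

\title{Explicit Sublinear Scalarization of Benson and Henig Proper Efficient Points: an Exact Condition on the Ordering Cone in Weakly Compactly Generated Spaces}
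\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cC$ be a closed convex cone with a base in a weakly compactly generated Banach space, for instance a separable or a reflexive one. We determine exactly when every Benson proper efficient point $x_0$ of every set minimizes $f(x-x_0)+\alpha\,d(x-x_0,-\cC)$ for some strictly positive functional $f$ and some $\alpha>0$. The condition is a property of the exposed faces of $\cC$, and it does not require a compact or bounded base. If $\cC$ is generating, it also characterizes the coincidence of Benson, Henig global and Henig proper efficiency on all sets. We identify the Banach lattices with a strictly positive functional, and the separable $C^*$-algebras, in which these three notions coincide. For a normal cone in a reflexive space the condition forces norm compact order intervals. The scalarization extends to approximate proper efficient points with respect to free disposal sets.
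\end{abstract}

\section{Introduction}

A basic task of vector optimization is to describe proper efficient points as solutions of scalar problems. The notions of Benson \cite{Benson} and Henig \cite{Henig} agree in finite dimension and, more generally, when the ordering cone $\cC$ has a compact base. Otherwise Henig's notion has two versions. The global one allows any convex dilating cone. The other one uses the cone generated by a uniform neighbourhood of a base; see \cite{BZ,GMZ,Ha,Zheng}. For nonconvex sets, one can build a scalar function out of the dilating cone itself \cite{GW,Ha,Weidner}, but then the parameter of the scalar problem is an arbitrary cone. Gasimov \cite{Gasimov} and Kasimbeyli \cite{Kasimbeyli} proposed instead the explicit problem
\begin{equation}\label{eq:conic}
\min_{x\in A}\ f(x-x_0)+\alpha\|x-x_0\|,\qquad \alpha>0,\quad f>\alpha\|\cdot\|\ \text{ on }\cC\setminus\{0\},
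\end{equation}
whose parameters are one functional and one number. Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite{GMP} showed that \eqref{eq:conic} characterizes Benson points when $-\cC$ and $\ccone(A+\cC-x_0)$ satisfy a strict separation property (SSP). They obtained the same for Henig global points if, in addition, $A+\cC$ is convex and $\cC$ has a weakly compact base, and they asked for further characterizations \cite[Problem 3.12]{GMP}. Separation by such functions has since been developed in \cite{GGMT,GM,GKST}. However, SSP must be checked for each set and each point. It also forces $\cC$ to have a bounded base, which excludes the natural cones of $c_0$ and of $\ell^p$ for $p>1$.

We ask for which cones an explicit scalarization works for \emph{all} sets. In order to cover every cone with a base, we replace the norm by the distance to $-\cC$ (compare \cite{Zaffaroni}):
\begin{equation}\label{eq:problem}
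\min_{x\in A}\ f(x-x_0)+\alpha\, d(x-x_0,-\cC),\qquad \alpha>0,\quad f>0\ \text{ on }\cC\setminus\{0\}.
\end{equation}
If $\cC$ has a bounded base, \eqref{eq:conic} and \eqref{eq:problem} detect the same points after one renorming that depends only on $\cC$. The only earlier condition on the cone alone that we know to make \eqref{eq:problem} detect all Benson points is compactness of a base.

Our main result, Theorem \ref{thm:main}, gives a necessary and sufficient condition for closed cones with a base in weakly compactly generated spaces. Call a sequence in $\cC$ escaping if its terms are annihilated by positive functionals that are bounded and asymptotically strictly positive. The condition, called FSP, asks that each nonzero point of $\cC$ be missed by some exposed face containing a tail of any given escaping sequence. Under FSP, problem \eqref{eq:problem} characterizes the Benson, Henig global and Henig points of every set. Without FSP, it misses a Henig global point of a compact set. For generating cones, FSP is therefore exactly the condition under which these three notions agree.

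We then decide FSP in the usual ordered spaces. In a Banach lattice with a strictly positive functional, the two Henig notions agree on all sets if and only if the lattice is atomic. Benson's notion agrees with them if and only if, moreover, there are only countably many disjoint atoms. Thus all three agree in $c_0$ and $\ell^p$, $1\le p\le\infty$, while already the two Henig notions differ in $L^p[0,1]$ and $C[0,1]$. In a separable $C^*$-algebra they agree exactly when every nonzero closed ideal contains a nonzero finite-dimensional ideal. In an infinite-dimensional reflexive space, no solid normal cone has FSP. On the other hand, FSP holds for the positive measures on any complete separable metric space, with the dual bounded Lipschitz norm. Since FSP concerns all sets at once, these results do not supersede those of \cite{GMP}: SSP may hold for a particular set when FSP fails.

Section \ref{sec:notation} fixes the terminology and reduces the question to the existence of linear minorants. Section \ref{sec:main} introduces FSP, proves its necessity (Theorem \ref{thm:nec}), and derives Theorem \ref{thm:main} from a decomposition of the cone (Theorem \ref{thm:dec}). Section \ref{sec:classes} treats the classes of cones just mentioned. Section \ref{sec:approx} deals with approximate proper efficiency and answers a version of \cite[Problem 4.4]{GMP}.

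\section{Notation and preliminary results}\label{sec:notation}

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $\cC\ne\{0\}$ is a closed convex cone in $X$. We write $x\le y$ if $y-x\in\cC$, and we put
\[
\cC^*:=\{f\in X^*: f\ge0 \text{ on }\cC\},\qquad \cC^\#:=\{f\in X^*: f>0\text{ on }\cC\setminus\{0\}\}.
\]
A base of $\cC$ is a convex set $B\subset\cC$ with $0\notin\overline B$ that meets each ray of $\cC$ exactly once. \emph{We always assume that $\cC$ has a base}, that is, $\cC^\#\neq\emptyset$, and we fix $f_0\in\cC^\#$ with $\|f_0\|=1$.

The cone is generating if $X=\cC-\cC$ and solid if $\inte\cC\ne\emptyset$. It is normal if there is $N$ such that $0\le x\le y$ implies $\|x\|\le N\|y\|$. Its exposed faces are the sets $\cC\cap\ker f$ with $f\in\cC^*$. For $S\subset X$, we write $\cone(S):=\R_+S$ and $\ccone(S)$ for its closure. The function
\[
\rho(y):=d(y,-\cC)=\max\{g(y): g\in\cC^*\cap B_{X^*}\}
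\]
is sublinear and increasing, and it vanishes exactly on $-\cC$. We set $s_{f,\alpha}:=f+\alpha\rho$. For $x\in\cC\setminus\{0\}$ and $n\geq1$ we shall use the weak$^*$ compact, possibly empty, sets
\[
M_n(x):=\{f\in\cC^*\cap B_{X^*}: f(x)\ge 1/n\}.
\]

\begin{definition}
Let $x_0\in A\subset X$.
\begin{itemize}
\item[(i)] $x_0$ is a Benson proper efficient point, $x_0\in\Be(A,\cC)$, if $\ccone(A+\cC-x_0)\cap(-\cC)=\{0\}$.
\item[(ii)] $x_0$ is a Henig global proper efficient point, $x_0\in\GHe(A,\cC)$, if $(A-x_0)\cap(-\cK)=\{0\}$ for some convex cone $\cK\ne X$ with $\cC\setminus\{0\}\subset\inte\cK$.
\item[(iii)] $x_0$ is a Henig proper efficient point, $x_0\in\He(A,\cC)$, if $\ccone(A-x_0)\cap(-\ccone(B+\eps B_X))=\{0\}$ for some base $B$ of $\cC$ and some $\eps>0$.
\item[(iv)] $x_0$ is scalarizable, $x_0\in\Sc(A,\cC)$, if there are $f\in\cC^\#$ and $\alpha>0$ such that $x_0$ is the only minimizer of $s_{f,\alpha}(\cdot-x_0)$ on $A$.
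\end{itemize}
\end{definition}

Items (i)--(iii) are the notions used in \cite{GMP,Ha}. The next lemma collects elementary relations, which are essentially known.

\begin{lemma}\label{lem:incl}
Let $x_0\in A\subset X$.
\begin{itemize}
\item[(i)] $x_0\in\Sc(A,\cC)$ if and only if $s_{f,\alpha}\ge0$ on $A-x_0$ for some $f\in\cC^\#$ and $\alpha>0$.
\item[(ii)] $\Sc(A,\cC)\subset\He(A,\cC)\subset\GHe(A,\cC)\subset\Be(A,\cC)$.
\item[(iii)] If $\cC$ is generating, then $\Sc(A,\cC)=\He(A,\cC)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $x_0=0$. If $s_{f,2\alpha}(y)\le0\le s_{f,\alpha}(y)$, then $\rho(y)=f(y)=0$, so $y=0$. This gives (i).

(ii) Let $s_{f,\alpha}\ge0$ on $A$, and put $B:=\cC\cap\{f=1\}$ and $\eps:=(\|f\|+2\alpha)^{-1}$. Then $s_{f,2\alpha}\le0$ on $-\ccone(B+\eps B_X)$, and the same observation gives the first inclusion. For the second, use $\cK=\cone(B+\eps B_X)$ with $\eps$ small. For the third, note that $A+\cC$ misses the open set $-\inte\cK$, and hence so does $\ccone(A+\cC)$.

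(iii) Let $B$ and $\eps$ witness $0\in\He(A,\cC)$. The map $\lambda b\mapsto\lambda$ ($\lambda\geq0$, $b\in B$) is additive on $\cC$, so it extends to a positive linear functional $f$ on $X$. It is continuous because $\cC$ is closed and generating \cite{Jameson}. For $a\in A\setminus\{0\}$ and $c\in\cC$ we have $\eps f(c)\le\|a+c\|$, since otherwise $-a/f(c)\in B+\eps B_X$. Hence
\[
-f(a)=f(c)-f(a+c)\le(\eps^{-1}+\|f\|)\|a+c\|.
\]
Take the infimum over $c$ and apply (i).
\end{proof}

\begin{definition}
A \emph{margin} is a Lipschitz, positively homogeneous and increasing function $\delta\colon X\to\R$ such that $\delta>0$ on $\cC\setminus\{0\}$.
\end{definition}

A Lipschitz superlinear function that is positive on $\cC\setminus\{0\}$ is automatically increasing, so it is a margin.

\begin{lemma}\label{lem:margin}
The following statements hold.
\begin{itemize}
\item[(i)] If $\cK$ is a closed, possibly nonconvex, cone with $\cK+\cC\subset\cK$ and $\cK\cap(-\cC)=\{0\}$, then $y\mapsto d(-y,\cK)$ is a margin.
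\item[(ii)] If $x_0\in\Be(A,\cC)$, there is a margin $\delta$ with $\delta\le0$ on $x_0-A$. If $x_0\in\GHe(A,\cC)$, it can be chosen superlinear.
\item[(iii)] Let $\delta$ be a margin and let $f\in\cC^\#$ satisfy $f\le\delta$ on $\cC$. Then there is $\alpha>0$ such that $s_{f,\alpha}(y)\ge0$ whenever $\delta(-y)\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) is immediate. Applied to $\ccone(A+\cC-x_0)$, it gives the first part of (ii). For the second part, let $\cK$ be the dilating cone and fix $u\in\cC\setminus\{0\}$. The functional $\delta(y):=\sup\{t: y-tu\in\cK\}$ is finite, Lipschitz and superlinear, and $\{\delta>0\}=\inte\cK$ \cite{GW}.

For (iii), let $L$ be a Lipschitz constant of $\delta$. If $\delta(-y)\le0$ and $c\in\cC$, then $f(c)\le\delta(c)\le L\|y+c\|$. Thus $-f(y)\le(L+\|f\|)\|y+c\|$, and $\alpha=L+\|f\|$ works.
\end{proof}

The space $X$ is weakly compactly generated (WCG) if it is the closed span of a weakly compact set. Separable spaces and reflexive spaces are WCG. We need two classical facts about a WCG space $X$; see \cite{FHHMZ}. First, $X$ is Lindel\"of in its weak topology (Talagrand). Second, $X$ has a linearly dense subset $\Gamma$ such that $\operatorname{supp}h:=\{\gamma\in\Gamma:h(\gamma)\ne0\}$ is countable for every $h\in X^*$ (Amir and Lindenstrauss). The usual construction of projections from $\Gamma$ adapts to the order as follows.

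\begin{lemma}\label{lem:proj}
Let $X$ be WCG and let $E\subset X$ be countable. There is a linear projection $P$ with $\|P\|\le1$ onto a separable subspace containing $E$ such that $P(\cC\setminus\{0\})\subset\cC\setminus\{0\}$.
\end{lemma}

\begin{proof}
For each rational linear combination $y$ of elements of $\Gamma$, choose $h_y\in B_{X^*}$ and $g_y\in\cC^*\cap B_{X^*}$ with $h_y(y)=\|y\|$ and $g_y(y)=\rho(y)$. By countably many successive enlargements we find a countable $\Gamma_0\subset\Gamma$ with the following properties: its closed span $Y$ contains $E$, it contains $\operatorname{supp}f_0$, and it contains the supports of $h_y$ and $g_y$ for every rational combination $y$ of its elements.

Let $Z$ be the closed span of $\Gamma\setminus\Gamma_0$. For such $y$ and for $z\in Z$,
\[
\|y\|=h_y(y+z)\le\|y+z\|,\qquad \rho(y)=g_y(y+z)\le\rho(y+z).
\]
The resulting inequalities extend to all $y\in Y$. Hence $X=Y\oplus Z$, and the projection $P$ onto $Y$ satisfies $\|P\|\le1$, $\rho\circ P\le\rho$ and $f_0\circ P=f_0$. The last two relations give the conclusion.
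\end{proof}

\section{Separation by faces and scalarization of proper efficient points}\label{sec:main}

We start with the condition on the cone. It involves neither a feasible set nor a dilation.

\begin{definition}
A sequence $(c_k)\subset\cC$ is \emph{escaping} if there is a bounded sequence $(g_k)\subset\cC^*$ such that $g_k(c_k)=0$ for all $k$ and
\begin{equation}\label{eq:liminf}
\liminf_k g_k(y)>0\quad\text{for every }y\in\cC\setminus\{0\}.
\end{equation}
The cone $\cC$ has the \emph{face separation property} (FSP) if, for every escaping sequence $(c_k)$ and every $x\in\cC\setminus\{0\}$, there is $f\in\cC^*$ such that $f(x)>0$ and $f(c_k)=0$ for all large $k$.
\end{definition}

For instance, the unit vectors form an escaping sequence in $\ell^2_+$, and each coordinate functional vanishes on a tail of it. We shall use twice the following observation. If a bounded sequence $(g_k)\subset\cC^*$ satisfies \eqref{eq:liminf} and $0<\tau_k\le1$, then
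\begin{equation}\label{eq:phi}
\varphi:=\inf_k\,(g_k+\tau_kf_0)
\end{equation}
is a superlinear margin.

The first theorem shows that FSP is necessary in every Banach space.

\begin{theorem}\label{thm:nec}
Suppose that $\cC$ fails FSP. Then there are $x\in\cC\setminus\{0\}$, a superlinear margin $\varphi$ and a compact set $A\ni0$ such that:
\begin{itemize}
\item[(i)] every $f\in\cC^*$ with $f\le\varphi$ on $\cC$ vanishes at $x$;
\item[(ii)] $\varphi\le0$ on $-A$, and $0\in\GHe(A,\cC)\setminus\Sc(A,\cC)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(c_k)$, $(g_k)$ and $x$ witness the failure of FSP. We may assume $\|c_k\|\le1$. For each $n$, the weak$^*$ open sets $\{f:f(c_k)>0\}$, $k\ge n$, cover $M_n(x)$. By compactness, there are a finite set $I_n\subset\{n,n+1,\dots\}$ and $\eta_n>0$ such that each $f\in M_n(x)$ satisfies $f(c_k)\ge\eta_n$ for some $k\in I_n$.

Each $k$ belongs to only finitely many $I_n$. So we can choose $\tau_k\in(0,1]$ with $\tau_k\le\eta_n/n$ whenever $k\in I_n$. If $f\in\cC^*$ and $f(x)>0$, then $f/\|f\|\in M_n(x)$ for all large $n$. Therefore
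\begin{equation}\label{eq:unbounded}
\sup_k f(c_k)/\tau_k=\infty\quad\text{for every } f\in\cC^*\text{ with }f(x)>0.
\end{equation}
Define $\varphi$ by \eqref{eq:phi}. Then $\varphi(c_k)\le\tau_k$, and (i) follows from \eqref{eq:unbounded}.

Put $u:=x/\varphi(x)$, $a_k:=\tau_ku-c_k$ and $A:=\{0\}\cup\{a_k/k:k\ge1\}$. The set $A$ is compact. By superadditivity, $\varphi(-a_k)\le\varphi(c_k)-\tau_k\le0$. Hence the convex cone $\{\varphi>0\}\cup\{0\}$ shows that $0\in\GHe(A,\cC)$. If $s_{f,\alpha}\ge0$ on $A$ for some $f\in\cC^\#$ and $\alpha>0$, then $\rho(a_k)\le\tau_k\|u\|$ gives $f(c_k)\le\tau_k(f(u)+\alpha\|u\|)$ for all $k$. This contradicts \eqref{eq:unbounded}.
\end{proof}

For the converse, we split each element of $\cC$ into two parts. The norm of the first is controlled by the margin, and FSP places all the second parts in a single exposed face.

\begin{theorem}\label{thm:dec}
Let $\varphi$ be a superlinear margin. Let $(W_m)$ be an increasing sequence of closed, convex, solid cones whose interiors cover $\cC\setminus\{0\}$, and suppose that $\varphi\ge\eta_m\|\cdot\|$ on $W_m$ for some $\eta_m>0$. Put
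\[
Z_m:=\{c\in\cC:(c-W_m)\cap\cC=\{c\}\}.
\]
\begin{itemize}
\item[(i)] $\cC\subset W_m+Z_m$ for every $m$.
\item[(ii)] If $\cC$ has FSP, then for every $x\in\cC\setminus\{0\}$ there are $m$ and $f\in\cC^*$ such that $f(x)>0$ and $f=0$ on $Z_m$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $c\in\cC$. The function $\varphi$ is continuous and nonnegative on the nonempty closed set $S:=(c-W_m)\cap\cC$. By Ekeland's principle \cite{Ekeland}, there is $r\in S$ with
\[
\varphi(r')>\varphi(r)-\eta_m\|r-r'\|\quad\text{for all }r'\in S\setminus\{r\}.
\]
If $w\in W_m$ and $r-w\in\cC$, then $r-w\in S$ and $\varphi(r-w)\le\varphi(r)-\varphi(w)\le\varphi(r)-\eta_m\|w\|$. Hence $w=0$. So $r\in Z_m$ and $c\in W_m+r$.

(ii) The inequality $\varphi\geq\eta_m\|\cdot\|$ on $W_m$ shows that $W_m$ is pointed and that $0\in Z_m$. In particular $0\notin\inte W_m$. So, for $c\in Z_m$, the open convex set $c-\inte W_m$ misses $\cC$. Separating these sets, we obtain $g_{m,c}\in X^*$ of norm one with $g_{m,c}(c-w)\le g_{m,c}(c')$ for all $w\in W_m$ and $c'\in\cC$. It follows that
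\[
g_{m,c}\in\cC^*,\qquad g_{m,c}(c)=0,\qquad g_{m,c}\ge0\ \text{ on }W_m.
\]
Given $y\in\cC\setminus\{0\}$, choose $j$ and $t>0$ with $y+tB_X\subset W_j$. Then
\begin{equation}\label{eq:lower}
g_{m,c}(y)\ge t\quad\text{for all }m\ge j\text{ and }c\in Z_m.
\end{equation}

Suppose that the conclusion fails for some $x$. By compactness, for each $m$ there is a nonempty finite set $F_m\subset Z_m$ such that every $f\in M_m(x)$ is positive at some point of $F_m$. List the elements of $F_1$, then those of $F_2$, and so on. By \eqref{eq:lower}, the resulting sequence is escaping. So FSP provides $f\in\cC^*$ of norm one with $f(x)>0$ that vanishes on $F_m$ for all large $m$. But $f\in M_m(x)$ for all large $m$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:point}
The cone $\cC$ has FSP if and only if, for every superlinear margin $\varphi$ and every $x\in\cC\setminus\{0\}$, there is $f\in\cC^*$ with $f(x)>0$ and $f\le\varphi$ on $\cC$.
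\end{corollary}

\begin{proof}
The condition implies FSP by Theorem \ref{thm:nec}(i). Conversely, assume FSP. Apply Theorem \ref{thm:dec} to $W_m:=\{y:\|y\|\le m\varphi(y)\}$, starting from an index for which this cone is solid, and take $m$ and $f$ as in (ii). Write $c\in\cC$ as $w+r$ with $w\in W_m$ and $r\in Z_m$. Then
\[
f(c)=f(w)\le m\|f\|\varphi(w)\le m\|f\|\varphi(c),
\]
so $f/(m\|f\|)$ is as required.
\end{proof}

For separable cones, the decomposition has a simple meaning: modulo an exposed face, the cone is polyhedral up to arbitrarily small errors.

\begin{corollary}\label{cor:poly}
Let $\cC$ be separable. Then $\cC$ has FSP if and only if the following holds for every superlinear margin $\varphi$ and every $x\in\cC\setminus\{0\}$. There are a finitely generated convex cone $Q\subset\cC$ and an exposed face $G$ with $x\notin G$ such that every $c\in\cC$ can be written as
\[
c=y+e+r,\qquad y\in Q,\quad \|e\|\le\varphi(y),\quad r\in G.
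\]
\end{corollary}

\begin{proof}
In both directions we may multiply $\varphi$ by a small constant and assume that it is $\frac12$-Lipschitz. Then $\|e\|\le\varphi(y)$ implies $\varphi(y+e)\ge\varphi(y)/2$. Also, on each finitely generated subcone of $\cC$, the norm is bounded by a multiple of $\varphi$.

Assume FSP. Let $(x_i)$ be dense in $\cC\setminus\{0\}$, let $Q_m$ be the convex cone generated by $x_1,\dots,x_m$, and put
\begin{equation}\label{eq:W}
W_m:=\{y+e: y\in Q_m,\ \|e\|\le\varphi(y)\}.
\end{equation}
These cones are convex and increasing. By the preceding estimates and the local compactness of $Q_m$, they are closed and satisfy $\varphi\ge\eta_m\|\cdot\|$ on $W_m$ for some $\eta_m>0$. They are solid, and their interiors cover $\cC\setminus\{0\}$, because $x_m+\varphi(x_m)B_X\subset W_m$. Theorem \ref{thm:dec} gives the decomposition.

Conversely, let $G=\cC\cap\ker f$ with $f\in\cC^*$. Then $f(x)>0$, and there is a constant $L$ such that $f(c)=f(y+e)\le L\varphi(y)\le2L\varphi(c)$ for all $c\in\cC$. Corollary \ref{cor:point} applies.
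\end{proof}

We can now prove the main result. Two steps remain: to treat margins that are not superlinear, and to obtain one strictly positive functional. The second step is the exhaustion argument of the Kreps--Yan theorem, in the Lindel\"of form of \cite{Rokhlin}.

\begin{theorem}\label{thm:main}
Let $X$ be a WCG Banach space and $\cC\subset X$ a closed convex cone with a base. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $\cC$ has FSP.
\item[(ii)] For every margin $\delta$ there is $f\in\cC^\#$ with $f\le\delta$ on $\cC$.
\item[(iii)] $\Be(A,\cC)=\GHe(A,\cC)=\He(A,\cC)=\Sc(A,\cC)$ for every $A\subset X$.
\item[(iv)] $\GHe(A,\cC)=\Sc(A,\cC)$ for every compact $A\subset X$.
\end{itemize}
If $\cC$ is generating, they are also equivalent to:
\begin{itemize}
\item[(v)] $\GHe(A,\cC)=\He(A,\cC)$ for every compact $A\subset X$.
\end{itemize}
\end{theorem}

\begin{proof}
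Lemmas \ref{lem:incl} and \ref{lem:margin} give (ii)$\Rightarrow$(iii), and also (iv)$\Leftrightarrow$(v) for generating cones. The implication (iii)$\Rightarrow$(iv) is trivial, and (iv)$\Rightarrow$(i) is Theorem \ref{thm:nec}.

(i)$\Rightarrow$(ii) We may assume that $\delta$ is $1$-Lipschitz. Since $\delta(y)\le\delta(y+c)\le\delta(z)+\|y-z+c\|$ for all $c\in\cC$, we have
\begin{equation}\label{eq:rho}
\delta(y)-\delta(z)\le\rho(y-z)\quad\text{for all }y,z\in X.
\end{equation}
Let $H:=\{f\in\cC^*\cap B_{X^*}: f\le\delta\text{ on }\cC\}$. We claim that for each $x\in\cC\setminus\{0\}$ some $f\in H$ satisfies $f(x)>0$.

Suppose that this fails for some $x$. By compactness, for each $n$ there is a finite set $E_n\subset\cC$ such that every $f\in M_n(x)$ exceeds $\delta$ at some point of $E_n$. Let $P$ be given by Lemma \ref{lem:proj} for $\{x\}\cup\bigcup_nE_n$, and let $(x_i)_{i\ge1}$ be dense in $P(\cC)$. Define
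\[
\varphi_i(y):=\sup_{t\ge0}\,\bigl(t\delta(x_i)-\rho(tx_i-y)\bigr).
\]
By \eqref{eq:rho}, $\varphi_i\le\delta$. The function $\varphi_i$ is $1$-Lipschitz. It is superlinear because the expression in parentheses is superlinear in $(t,y)$. Taking $t=0$ gives $\varphi_i\ge0$ on $\cC$, and taking $t=1$ gives $\varphi_i(y)\ge\delta(y)-2\|y-x_i\|$. Hence at each nonzero point of $P(\cC)$ some $\varphi_i$ is positive.

Since $P$ maps $\cC\setminus\{0\}$ into itself, it follows that
\[
\varphi:=\sum_{i\ge1}2^{-i}\,\varphi_i\circ P
\]
is a superlinear margin. Moreover, $\varphi\le\delta$ on $P(X)$. By Corollary \ref{cor:point}, there is $f\in\cC^*$ with $f(x)>0$ and $f\le\varphi$ on $\cC$. After scaling $f$ down we have $f\in M_n(x)$ for some $n$. But $f\le\varphi\le\delta$ on $E_n$, a contradiction. This proves the claim.

The set $\cC\cap\{f_0=1\}$ is weakly closed, hence weakly Lindel\"of. By the claim it is covered by the half-spaces $\{f>0\}$, $f\in H$. Let $(f_j)_{j\geq1}\subset H$ give a countable subcover. Then $\sum_j2^{-j}f_j\in H\cap\cC^\#$.
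\end{proof}

The WCG hypothesis cannot simply be dropped. By Theorem \ref{thm:lattice} below, the natural cone of $\ell^1(\Gamma)$, with $\Gamma$ uncountable, satisfies (i) but not (iii).

For cones with a bounded base we recover problem \eqref{eq:conic}, now with no hypothesis on the set.

\begin{corollary}\label{cor:norm}
Let $X$ be WCG and let $\cC$ have a bounded base. There is an equivalent norm on $X$ for which the following assertions are equivalent.
\begin{itemize}
\item[(i)] $\cC$ has FSP.
\item[(ii)] For all $x_0\in A\subset X$, we have $x_0\in\Be(A,\cC)$ if and only if $x_0$ is the only solution of \eqref{eq:conic} for some admissible pair $(f,\alpha)$.
\end{itemize}
For the natural cone of $L^1(\mu)$, with $\mu$ $\sigma$-finite, the usual norm has this property.
\end{corollary}

\begin{proof}
Choose $h_0\in X^*$ with $h_0\ge\|\cdot\|$ on $\cC$, and put
\[
\|y\|':=\max\{h(y):\|h\|\le\|h_0\|+1,\ |h|\le h_0\text{ on }\cC\}.
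\]
The functionals $h$ allowed here include $B_{X^*}$ and $h_0$. So $\|\cdot\|'$ is an equivalent norm that equals $h_0$ on $\cC$. They also include $g-h_0$ for every $g\in\cC^*\cap B_{X^*}$, and each of them satisfies $h+h_0\in\cC^*$. Hence
\[
\rho\le\|\cdot\|'+h_0\le(2\|h_0\|+1)\rho.
\]
A pair $(f,\alpha)$ with $\alpha>0$ is admissible for $\|\cdot\|'$ exactly when $f-\alpha h_0\in\cC^\#$. Also, $f+\alpha\|\cdot\|'=(f-\alpha h_0)+\alpha(\|\cdot\|'+h_0)$. Therefore the points detected by \eqref{eq:conic} form the set $\Sc(A,\cC)$, and Theorem \ref{thm:main} applies. In $L^1(\mu)$, use instead the identity $\|y\|+\int y\,d\mu=2\rho(y)$.
\end{proof}

When $\cC$ is not generating, a base need not be cut out by a continuous functional, and our argument does not show that (v) implies (i).

\begin{problem}
Which closed cones with a base, not necessarily generating, satisfy $\GHe(A,\cC)=\He(A,\cC)$ for every set $A$?
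\end{problem}

\section{The face separation property in classical ordered spaces}\label{sec:classes}

We begin with a convenient sufficient condition. Say that $f\in\cC^*$ is \emph{compactly carried} if there is a nonempty compact set $L\subset\cC\setminus\{0\}$ such that $c\in f(c)L+\cC$ for every $c\in\cC$.

\begin{lemma}\label{lem:carried}
If every $x\in\cC\setminus\{0\}$ satisfies $f(x)>0$ for some compactly carried $f$, then $\cC$ has FSP. In particular, cones with a compact base have FSP.
\end{lemma}

\begin{proof}
Let $(c_k)$ be escaping, with functionals $(g_k)$, and let $f$ be compactly carried. Choose $l_k\in L$ with $f(c_k)l_k\le c_k$. If $f(c_k)>0$, then $g_k(l_k)=0$. If this happened infinitely often, a cluster point of the corresponding $l_k$ would violate \eqref{eq:liminf}. So $f$ vanishes on a tail of $(c_k)$. For a compact base $B$, take $L=B$ and $f=f_0/\max_Bf_0$.
\end{proof}

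\begin{example}
Let $\cC$ be the cone of nonnegative nonincreasing functions in $L^p(0,1)$, $1\le p<\infty$. Each $c\in\cC$ has the form $\int\mathbf 1_{(0,t]}\,d\mu(t)$ for a positive measure $\mu$ on $(0,1]$. For $0<a<1$, put
\[
f_a(c):=\int_a^1c=\int(t-a)^+\,d\mu(t).
\]
Then $c-\int(t-a)^+\mathbf 1_{(0,t]}\,d\mu(t)\in\cC$. So $f_a$ is compactly carried, with $L$ the closed convex hull of $\{\mathbf 1_{(0,t]}:a\le t\le1\}$. Thus $\cC$ has FSP.
\end{example}

The condition of Lemma \ref{lem:carried} is not necessary.

\begin{example}
Let $T$ be a complete separable metric space, and let $\hat t$ denote evaluation at $t\in T$ on the space of bounded Lipschitz functions. Let $X$ be the closed span of the evaluations and $\cC$ the closed convex cone that they generate. Then $\cC$ is the cone of finite positive Borel measures on $T$ \cite{HW}.

If $\varphi$ is a superlinear margin, then $t\mapsto\varphi(\hat t)$ is bounded, Lipschitz and positive. So $f(\mu):=\int\varphi(\hat t)\,d\mu(t)$ defines an element of $\cC^\#$. By superadditivity and density, $f\le\varphi$ on $\cC$. Hence $\cC$ has FSP by Corollary \ref{cor:point}.

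On the other hand, if $f$ is compactly carried by $L$ and $f(\hat t)>0$, then $\hat t=l/\|l\|$ for some $l\in L$. So the open set $\{t:f(\hat t)>0\}$ is relatively compact. For $T=\ell^2$ this forces $f=0$.
\end{example}

Next we consider Banach lattices, of any density; see \cite{MN} for the facts used. Here $\cC=X_+$ is generating and $\rho(y)=\|y^+\|$. An atom is an element $e\in\cC\setminus\{0\}$ with $[0,e]\subset\R_+e$. The lattice is atomic if every element of $\cC\setminus\{0\}$ dominates an atom. Atomicity plays a similar role for the local convexity of the unbounded norm topology \cite{KMT}.

\begin{theorem}\label{thm:lattice}Let $X$ be a Banach lattice with a strictly positive functional, and let $\cC=X_+$.
\begin{itemize}
\item[(i)] $\GHe(A,\cC)=\He(A,\cC)$ for every $A$ if and only if $\cC$ has FSP, if and only if $X$ is atomic.
\item[(ii)] $\Be(A,\cC)=\He(A,\cC)$ for every $A$ if and only if $X$ is atomic and every disjoint family of atoms is countable.
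\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:incl}, $\He=\Sc$. So the first condition in (i) implies FSP, by Theorem \ref{thm:nec}.

\emph{FSP implies that $X$ is atomic.} Suppose that $u\in\cC\setminus\{0\}$ dominates no atom. By Kakutani's theorem, the completion of $X$ under the norm $f_0(|\cdot|)$ is a space $L^1(\Omega,\mu)$. It contains $X$ as a dense sublattice, and $f_0$ is the integral.

Let $\nu$ be the finite measure $u\,d\mu$ on $\{u>0\}$. For each $n$, split $\{u>0\}$ into finitely many sets, each of which is an atom of $\nu$ or has $\nu$-measure at most $1/n$. List all these sets, partition after partition, as $(E_k)$, and let $n(k)$ be the index of the partition from which $E_k$ comes. Put
\[
g_k(y):=\int_{\Omega\setminus E_k}y\,d\mu.
\]

We check \eqref{eq:liminf}. Suppose that $y\in\cC\setminus\{0\}$ and that $g_k(y)\to0$ along a subsequence. If $\nu(E_k)\to0$ along a further subsequence, then $\int_{E_k}y\,d\mu\to0$ along it. This gives $f_0(y)=0$, which is false. Otherwise, the sets $E_k$ in the subsequence are eventually atoms with measure bounded away from zero. There are finitely many such atoms up to null sets, so one of them, $E$, occurs infinitely often. Then $y$ is a positive multiple of $u\mathbf 1_E$. Hence $u\mathbf 1_E$ is an atom of $X$ below $u$, which is also false.

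Define $\varphi$ by \eqref{eq:phi} with $\tau_k=1/n(k)$. Let $f\in\cC^*$ satisfy $f\le\varphi$ on $\cC$. Since $\varphi\le2f_0$ on $\cC$, the functional $f$ extends continuously to $L^1(\mu)$. The inequalities $f\le g_k+f_0/n(k)$ persist on $L^1(\mu)_+$. Thus $f(u\mathbf 1_{E_k})\le\nu(E_k)/n(k)$. Summing over the $n$-th partition gives $f(u)\le f_0(u)/n$ for every $n$, so $f(u)=0$. By Corollary \ref{cor:point}, FSP fails.

\emph{The atomic case.} Let $(e_\gamma)_{\gamma\in\Gamma}$ be a maximal disjoint family of atoms with $f_0(e_\gamma)=1$, and let $e_\gamma^*\in\cC^*$ be the coordinate functionals. Every $c\in\cC\setminus\{0\}$ has a nonzero coordinate, and $\sum_{\gamma\in I}e_\gamma^*(c)e_\gamma\le c$ for every finite $I\subset\Gamma$. If $\varphi$ is a superlinear margin, it follows that
\[
f(c):=\sum_{\gamma}\varphi(e_\gamma)e_\gamma^*(c)\le\varphi(c)\quad\text{for all }c\in\cC.
\]
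This defines an element of $\cC^\#$. By Lemma \ref{lem:margin}, $\GHe=\Sc$, and (i) is proved.

Let $\Gamma$ be countable, say $\Gamma\subset\{1,2,\dots\}$, and let $\delta$ be any margin. Then $\delta(e_n)e_n^*\le\delta$ on $\cC$ for each $n$. Hence $\sum_n2^{-n}\delta(e_n)e_n^*$ is an element of $\cC^\#$ below $\delta$ on $\cC$, and $\Be=\Sc$.

Finally, let $\Gamma$ be uncountable. Since $e_\gamma^*\le f_0$ on $\cC$, the set
\[
A:=\{y\in X:\sup_\gamma e_\gamma^*(y^-)\le\|y^+\|\}
\]
is a closed cone. It satisfies $A+\cC\subset A$ and $A\cap(-\cC)=\{0\}$, so $0\in\Be(A,\cC)$. Fix $\gamma_0\in\Gamma$ and put $u:=e_{\gamma_0}/\|e_{\gamma_0}\|$. Given $f\in\cC^\#$ and $\alpha>0$, there is $\eta>0$ such that $f(e_\gamma)\ge\eta$ for infinitely many $\gamma\ne\gamma_0$. If $I$ is a finite set of such indices, then $y:=u-\sum_{\gamma\in I}e_\gamma\in A$ and
\[
s_{f,\alpha}(y)\le f(u)+\alpha-\eta|I|.
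\]
This is negative for large $I$, so $0\notin\Sc(A,\cC)$. Since $\Be=\He$ implies $\GHe=\He$, this and (i) complete the proof of (ii).
\end{proof}

In particular, by Corollary \ref{cor:norm}, problem \eqref{eq:conic} with the usual norm characterizes the Benson points of all subsets of $\ell^1$. It does not do so in $L^1[0,1]$.

In the noncommutative case, an abundance of extreme rays is no longer enough. For example, the next theorem shows that the positive compact operators on $\ell^2$ fail FSP.

\begin{theorem}\label{thm:cstar}
Let $\cA\neq\{0\}$ be a separable $C^*$-algebra, $X$ its self-adjoint part and $\cC=\cA_+$. Then $\Be(A,\cC)=\GHe(A,\cC)=\He(A,\cC)$ for every $A\subset X$ if and only if every nonzero closed ideal of $\cA$ contains a nonzero finite-dimensional ideal.
\end{theorem}

\begin{proof}
The cone is generating and $\cA$ has a faithful state. By Theorem \ref{thm:main}, we must show that the condition on ideals is equivalent to FSP.

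Assume the condition. A nonzero finite-dimensional ideal has the form $z\cA$ for a central projection $z\in\cA$. If $\tau$ is a faithful state on $z\cA$, then $c\mapsto\tau(zc)$ is compactly carried by $\{l\in(z\cA)_+:\tau(l)=1\}$. If all these functionals vanish at $x\in\cC$, then the closed ideal generated by $x$ annihilates every finite-dimensional ideal. It therefore contains no nonzero one, so $x=0$. Lemma \ref{lem:carried} gives FSP.

Conversely, let $J\ne\{0\}$ be a closed ideal containing no nonzero finite-dimensional ideal. Choose one irreducible representation $(\pi,H_\pi)$ of $J$ in each equivalence class. Then $J$ acts faithfully on $\bigoplus_\pi H_\pi$. Call a unit vector pure if it belongs to one of the $H_\pi$.

\emph{Claim.} If $x\in J_+$ and $\|x\|=1$, the pure vectors $\xi$ with $\langle x\xi,\xi\rangle>1/2$ span an infinite-dimensional space.

Indeed, whenever $\|\pi(x)\|>1/2$, the vectors in question that lie in $H_\pi$ form a nonempty open subset of its sphere, so they span $H_\pi$. If the claim failed, there would be only finitely many such $\pi$, all of them finite-dimensional. The intersection of the kernels of the remaining representations would then be a finite-dimensional ideal. It contains $(x-1/2)^+\ne0$, which is impossible.

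Let $(x_i)$ be dense in the unit sphere of $J_+$. Fix $m$. By the claim, we can choose successively $2m$ linearly independent pure vectors $\xi_1,\xi_1',\dots,\xi_m,\xi_m'$ with $\langle x_i\xi_i,\xi_i\rangle>1/2$ and $\langle x_i\xi_i',\xi_i'\rangle>1/2$. Define positive functionals on $J$ by
\[
g_m(y):=\sum_{i\le m}2^{-i}\langle y\xi_i,\xi_i\rangle,\qquad g_m'(y):=\sum_{i\le m}2^{-i}\langle y\xi_i',\xi_i'\rangle .
\]
If $y\in J_+$ and $\|y-x_i\|<1/4$, then both $g_m(y)$ and $g_m'(y)$ exceed $2^{-i}/4$ for all $m\ge i$.

Let $c_m:=\sum_j2^{-j}y_j$, where $(y_j)$ is dense in the unit ball of $J_+\cap\ker g_m$. A positive functional vanishing at $c_m$ vanishes on all of $J_+\cap\ker g_m$. Define $c_m'$ from $g_m'$ in the same way.

Now extend $g_m$ and $g_m'$ to positive functionals on $\cA$ with the same norms. Add to each a fixed $h\in\cC^*$ with $\cC\cap\ker h=J_+$; such an $h$ comes from a faithful state of $\cA/J$, or is $0$ if $J=\cA$. The resulting functionals show that $c_1,c_1',c_2,c_2',\dots$ is an escaping sequence in $\cC$.

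Suppose that $f\in\cC^*$ and $f(c_m)=f(c_m')=0$ for some $m$. Let $a\in J$. Kadison's transitivity theorem, in its form for finitely many inequivalent irreducible representations \cite[2.8.3]{Dixmier}, gives $b\in J$ with $b\xi_i=0$ and $b\xi_i'=a\xi_i'$ for all $i\le m$. Then $g_m(b^*b)=0$ and $g_m'((a-b)^*(a-b))=0$. Consequently
\[
f(a^*a)\le2f(b^*b)+2f((a-b)^*(a-b))=0.
\]
So $f$ vanishes on $J_+$, and FSP fails.
\end{proof}

Our last class of spaces is the one considered in \cite{Kasimbeyli}.

\begin{theorem}\label{thm:refl}
Let $X$ be reflexive and let $\cC$ be normal and have FSP. If $(c_k)\subset\cC$ converges weakly to $c$, then $d(c_k-c,\cC)\to0$. Consequently:
\begin{itemize}
\item[(i)] the order intervals of $X$ are norm compact;
\item[(ii)] if $\cC$ is solid, then $X$ is finite-dimensional;
\item[(iii)] if $\cC$ has a bounded base, then it has a compact base.
\end{itemize}
\end{theorem}

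\begin{proof}
Take $P$ from Lemma \ref{lem:proj} for $\{c_k: k\geq1\}$. Composing functionals with $P$ shows that an escaping sequence of $P(\cC)=\cC\cap P(X)$ is escaping in $\cC$. So $P(\cC)$ has FSP, and we may assume that $X$ is separable.

Let $R:=\sup_k\|c_k\|$, fix $0<\eps\le1/2$, and let $\mathcal U$ be a free ultrafilter on the positive integers. Apply Theorem \ref{thm:dec} to the cones \eqref{eq:W} with $\varphi=\eps f_0$. For all $k$ and $m$ we obtain
\[
c_k=y_k^m+e_k^m+r_k^m,\qquad y_k^m\in Q_m,\quad\|e_k^m\|\le\eps f_0(y_k^m),\quad r_k^m\in Z_m.
\]
Applying $f_0$ gives $f_0(y_k^m)\le2R$, so $\|e_k^m\|\le2\eps R\le R$. Since $0\le r_k^m\le c_k-e_k^m$, normality gives $\|r_k^m\|\le2NR$.

For fixed $m$, take limits along $\mathcal U$. Then $y_k^m\to y^m$ in norm, because $Q_m$ is finite-dimensional, while $e_k^m\to e^m$ and $r_k^m\to r^m\in\cC$ weakly. Thus
\[
c-r^m-c_k=(y^m-y_k^m)+(e^m-e_k^m)-r_k^m .
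\]
So the continuous convex function $\psi(z):=\lim_{\mathcal U}\rho(c-z-c_k)$ satisfies $\psi(r^m)\le4\eps R$ for every $m$.

The sequence $(r^m)$ is bounded, and the sets $Z_m$ decrease. Hence a weak cluster point of $(r^m)$ belongs to $\cC$ and is annihilated by every $f\in\cC^*$ that vanishes on some $Z_m$. By Theorem \ref{thm:dec}(ii), this cluster point is $0$. As $\psi$ is weakly lower semicontinuous, $\psi(0)\le4\eps R$. Since $\eps$ and $\mathcal U$ are arbitrary, $d(c_k-c,\cC)=\rho(c-c_k)\to0$.

(i) By normality, a sequence in $[0,u]$ is bounded, so it has a subsequence $(c_k)$ converging weakly to some $c$. Applying the above to $(c_k)$ and to $(u-c_k)$ gives $\rho(c-c_k)+\rho(c_k-c)\to0$. Normality also gives $\|y\|\le(N+1)(\rho(y)+\rho(-y))$ for every $y\in X$. Hence $c_k\to c$ in norm.

(ii) If $u\in\inte\cC$, then $[0,2u]$ is a compact neighbourhood of $u$.

(iii) Choose $h_0\in X^*$ with $h_0\ge\|\cdot\|$ on $\cC$. The base $\cC\cap\{h_0=1\}$ is weakly compact. If a sequence $(c_k)$ in it converges weakly to $c$, there are $r_k\in\cC$ with $\|c_k-c-r_k\|\to0$. Then $\|r_k\|\le h_0(r_k)\to0$, so $c_k\to c$ in norm.
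\end{proof}

By Theorem \ref{thm:nec}, every solid normal cone with a base in an infinite-dimensional reflexive space therefore admits a compact set whose Henig and Henig global points differ. The Lorentz cone of an infinite-dimensional Hilbert space is an example.

\section{Scalarization of approximate proper efficient points}\label{sec:approx}

We recall the approximate notions of \cite{GHN,GHJN} in the form used in \cite{GMP}. Let $D\subset X\setminus\{0\}$ be nonempty with $\ccone(D)\cap(-\cC)=\{0\}$. Put $D(\eps):=\eps D$ for $\eps>0$ and $D(0):=\cone(D)\setminus\{0\}$. For $x_0\in A$, write $\cK:=\ccone(A+D(\eps)-x_0)$.

The point $x_0$ is Benson $(D,\eps)$-efficient if $\cK\cap(-\cC)=\{0\}$. It is Henig $(D,\eps)$-efficient if there is an open convex set $\cC'\supset\cC\setminus\{0\}$, invariant under multiplication by positive scalars, such that $-\cC'$ misses both $D$ and $\cK$. For a real function $G$ and $\lambda\ge0$, put
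\[
\AMin(G,A,\lambda):=\{x\in A:G(x)-\lambda\le G(z)\text{ for all }z\in A\}.
\]

In \cite[Problem 4.4]{GMP} it is asked whether approximate Benson points can be characterized as approximate solutions of scalar problems under extra conditions. The next theorem does this for free disposal sets $D$, with the scalar function of \eqref{eq:problem} shifted by the error set.

\begin{theorem}\label{thm:approx}
Let $X$ be WCG and let $\cC$ have FSP. Suppose that $D+\cC\subset D$, $\eps\ge0$ and $x_0\in A\subset X$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $x_0$ is Benson $(D,\eps)$-efficient.
\item[(ii)] $x_0$ is Henig $(D,\eps)$-efficient.
\item[(iii)] There are $f\in\cC^\#$ and $\alpha>0$ such that $s_{f,\alpha}\ge0$ on $A+D(\eps)-x_0$.
\item[(iv)] There are $f\in\cC^\#$ and $\alpha>0$ such that $\lambda:=\inf_{D(\eps)}s_{f,\alpha}\ge0$ and $x_0\in\AMin(G,A,\lambda)$, where $G(x):=\inf_{d\in D(\eps)}s_{f,\alpha}(x-x_0+d)$.
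\end{itemize}
Conversely, let $\cC$ be a closed convex cone with a base in any Banach space, and fix $q\in\cC\setminus\{0\}$, $D=q+\cC$ and $\eps>0$. If (i) implies (iii) for all $A$ and $x_0$, then $\cC$ has FSP.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii) Since $D(\eps)+\cC\subset D(\eps)$, we have $\cK+\cC\subset\cK$. So $y\mapsto d(-y,\cK)$ is a margin by Lemma \ref{lem:margin}(i). Apply Theorem \ref{thm:main}(ii) and Lemma \ref{lem:margin}(iii).

(iii)$\Rightarrow$(ii) Take $\cC':=\{y:s_{f,\alpha}(-y)<0\}$. The function $s_{f,\alpha}$ is nonnegative on $\cK$, and $D\subset\cK$ because $x_0\in A$.

The implication (ii)$\Rightarrow$(i) is clear. Since $G(x_0)=\lambda$, each of (iii) and (iv) says that $G\ge0$ on $A$.

For the last statement, suppose that FSP fails and take $\varphi$ and $A$ from Theorem \ref{thm:nec}. Put $A':=\{0\}\cup(A-\eps q)$. The set $A'+D(\eps)$ contains $A$. It is contained in the closed cone $\{y:\varphi(-y)\le0\}$, which meets $-\cC$ only at $0$. So $x_0=0$ satisfies (i) for $A'$, but it does not satisfy (iii).
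\end{proof}

For $D=q+\cC$ with $q\in\cC\setminus\{0\}$ and $\eps>0$, assertion (iv) says that $x_0$ minimizes $s_{f,\alpha}(x-x_0+\eps q)$ over $A$ up to the error $\eps\,s_{f,\alpha}(q)$.

\section{Conclusions}

For closed cones with a base in WCG spaces, FSP is the exact condition under which one strictly positive functional and one constant scalarize every Benson or Henig global proper efficient point of every set. For generating cones, it is also the exact condition under which these notions agree with Henig proper efficiency. It amounts to atomicity in Banach lattices and to a condition on finite-dimensional ideals in separable $C^*$-algebras, and it holds for cones of measures in the dual bounded Lipschitz norm. Two questions remain open here. One is the equality of the two Henig notions for cones that are not generating. The other is the exact condition for general cones outside WCG spaces, where FSP is still necessary but no longer sufficient for Benson points.

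\begin{thebibliography}{99}

\bibitem{Benson} H.P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, J. Math. Anal. Appl. 71 (1979), 232--241.

\bibitem{BZ} J.M. Borwein, D. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc. 338 (1993), 105--122.

\bibitem{Dixmier} J. Dixmier, $C^*$-Algebras, North-Holland, 1977.

\bibitem{Ekeland} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324--353.

\bibitem{FHHMZ} M. Fabian, P. Habala, P. H\'ajek, V. Montesinos, V. Zizler, Banach Space Theory, Springer, 2011.

\bibitem{GGMT} F. Garc\'ia-Casta\~no, C. G\"unther, M.A. Melguizo-Padial, C. Tammer, Symmetric and non-symmetric cone separation via Bishop--Phelps cones in normed spaces, arXiv:2503.10184.

\bibitem{GM} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial, Directionally fine families of cones: construction principles, approximation, and separation, arXiv:2609.15337.

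\bibitem{GMP} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial, G. Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, Math. Methods Oper. Res. 97 (2023), 367--382. Statement numbers refer to arXiv:2401.07352.

\bibitem{Gasimov} R.N. Gasimov, Characterization of the Benson proper efficiency and scalarization in nonconvex vector optimization, Lecture Notes in Econom. and Math. Systems 507, Springer, 2001, 189--198.

\bibitem{GW} C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297--320.

\bibitem{GMZ} A. Guerraggio, E. Molho, A. Zaffaroni, On the notion of proper efficiency in vector optimization, J. Optim. Theory Appl. 82 (1994), 1--21.

\bibitem{GKST} C. G\"unther, B. Khazayel, R. Strugariu, C. Tammer, Bishop--Phelps type scalarization for vector optimization in real topological-linear spaces, arXiv:2410.10026.

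\bibitem{GHJN} C. Guti\'errez, L. Huerga, B. Jim\'enez, V. Novo, Henig approximate proper efficiency and optimization problems with difference of vector mappings, J. Convex Anal. 23 (2016), 661--690.

\bibitem{GHN} C. Guti\'errez, L. Huerga, V. Novo, Scalarization and saddle points of approximate proper solutions in nearly subconvexlike vector optimization problems, J. Math. Anal. Appl. 389 (2012), 1046--1058.

\bibitem{Ha} T.X.D. Ha, Optimality conditions for several types of efficient solutions of set-valued optimization problems, in: Nonlinear Analysis and Variational Problems, Springer, 2010, 305--324.

\bibitem{Henig} M.I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982), 387--407.

\bibitem{HW} S.C. Hille, D.T.H. Worm, Embedding of semigroups of Lipschitz maps into positive linear semigroups on ordered Banach spaces generated by measures, Integral Equations Operator Theory 63 (2009), 351--371.

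\bibitem{Jameson} G. Jameson, Ordered Linear Spaces, Lecture Notes in Math. 141, Springer, 1970.

\bibitem{KMT} M. Kandi\'c, M.A.A. Marabeh, V.G. Troitsky, Unbounded norm topology in Banach lattices, J. Math. Anal. Appl. 451 (2017), 259--279.

\bibitem{Kasimbeyli} R. Kasimbeyli, A nonlinear cone separation theorem and scalarization in nonconvex vector optimization, SIAM J. Optim. 20 (2010), 1591--1619.

\bibitem{MN} P. Meyer-Nieberg, Banach Lattices, Springer, 1991.

\bibitem{Rokhlin} D.B. Rokhlin, The Kreps--Yan theorem for $L^\infty$, Int. J. Math. Math. Sci. 2005 (2005), no. 17, 2749--2756.

\bibitem{Weidner} P. Weidner, Proper efficiency and cone efficiency, arXiv:1705.11124.

\bibitem{Zaffaroni} A. Zaffaroni, Degrees of efficiency and degrees of minimality, SIAM J. Control Optim. 42 (2003), 1071--1086.

\bibitem{Zheng} X.Y. Zheng, Proper efficiency in locally convex topological vector spaces, J. Optim. Theory Appl. 94 (1997), 469--486.

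\end{thebibliography}

\end{document}
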